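# Multi-Layer Sparse Coding: Reaching the Holistic Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-layer sparse model, a representation with $s$ non-zeros that creates $\ell$ independent zeros in the intermediate layers has only $d=s-\ell$ degrees of freedom. The existing guarantee for the Holistic Pursuit nevertheless scales with $s$, both in its error and in the signal strength it requires. We propose a pursuit made of $O(\log s)$ convex programs whose guarantee scales with $d$ in both respects. When the deepest dictionary is Gaussian, it returns the oracle estimator itself, even if some non-zeros lie far below the noise level, and its error bound requires no minimal magnitude at all. For general dictionaries we also weaken the known condition and reduce the error, and we show that the conjectured dependence on $s-\ell$ needs an assumption on the deepest layer. Finally, we prove lower bounds for random signals. These show that the error of the new pursuit is optimal up to logarithmic factors, and that its support recovery threshold is optimal up to a constant over a wide range of parameters.

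## 1. Introduction

Sparse models describe a signal through a few atoms of a dictionary. In their multi-layer form, introduced by Papyan, Romano and Elad [10], the coefficients are themselves sparse over a second dictionary, and so on. The first pursuits for this model treated the layers one at a time [10], or projected directly onto the deepest layer [13].

Aberdam, Sulam and Elad [1] observed that zeros in the intermediate layers act as analysis constraints on the deepest representation. An oracle that knows all supports therefore has squared error of order $\sigma^2d$ rather than $\sigma^2s$, where $\sigma$ is the noise level. Their Holistic Pursuit finds these zeros one by one. Its guarantee requires every mid-layer non-zero to exceed a multiple of $\sigma\sqrt{s\log m}$, where $m$ is the number of deepest atoms, and bounds the error by a multiple of $\sigma^2\max\{s-\ell,\ell\}\log m$. They conjectured that the maximum, which comes from a bound for the constrained Lasso [7], can be replaced by $s-\ell$.

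We know of no later improvement of this guarantee. Multi-Layer Basis Pursuit [12] is a convex alternative, analyzed mainly from the viewpoint of optimization. In the pure analysis model, Peleg and Elad [11] showed that thresholding finds the co-support when all non-zeros are above the noise. Giryes, Plan and Vershynin [6] showed that a small $d$ does not permit stable recovery from few measurements.

Our starting point is that the noise level of a single entry is not the true barrier. Once all but $j$ of the zeros are known, only about $d+j$ directions remain uncertain, and each entry can be measured much more precisely. We turn this into an algorithm that halves the number of misplaced zeros at every step. Writing $L$ for a logarithm of the dimensions, we obtain three results.

- **Gaussian deepest dictionary, any depth (Theorem 3.4).** The error is of order $\sigma^2(d+wL)$, where $w\le s$ counts entries that are too small to detect. The $j$th smallest mid-layer non-zero need only be of order $\sigma\sqrt{L(d+jL)/m}$. If $w=0$, the output is the oracle estimator.
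- **General dictionaries (Section 4).** If $w$ of the deepest coefficients are weak, mid-layer entries of order $\sigma\sqrt{(1+w)L}$ suffice for the same error. The final step here takes time $m^{O(w)}$. A logarithmic price for each weak coefficient is unavoidable.
- **Random signals (Theorem 5.1).** No method, efficient or not, does substantially better than our pursuit.

Section 2 recalls the model and the known guarantee. Section 3 presents the algorithm and our main theorem, Section 4 treats general dictionaries, and Section 5 addresses optimality. We conclude in Section 6 and defer the longer proofs to the appendices.

### 1.1. Notations

For a matrix $M$, we write $M_I$ for the columns and $M^I$ for the rows indexed by $I$, and $M^\dagger$ for its pseudo-inverse. The restriction of a vector is $v_I$, extended by zeros when needed. We write $\mathbf 1_I$ for an indicator vector and $\mathbf 1_i$ for a standard basis vector. Unmarked norms are Euclidean or spectral. The letters $C,c$ denote positive absolute constants that may change from line to line.

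## 2. Multi-Layer Sparse Coding Background

### 2.1. Model and Oracle Definitions

Given dictionaries $D_1,\dots,D_k$, let $D_{(i,j)}=D_i\cdots D_j$ and $D=D_{(1,k)}\in\mathbb R^{n\times m}$. We observe
$$y=D\gamma+e,\qquad e\sim\mathcal N(0,\sigma^2I),$$
where the deepest representation $\gamma$ has support $S$ of size $s\ge1$. The mid-layer representations are $\gamma_i=D_{(i+1,k)}\gamma$ for $1\le i<k$. We stack these operators into $\Omega\in\mathbb R^{p\times m}$, so that $\Omega\gamma$ lists all mid-layer entries.

Let $Z_0$ be the zero set of $\Omega\gamma$, and put
$$\ell=|Z_0|,\qquad \Phi=\Omega^{Z_0},\qquad d=s-\operatorname{rank}\Phi_S .$$
The layers have $N=p+m$ entries in total, and $Z=Z_0\sqcup S^c$ indexes all their zeros. As in [1], the cardinalities and the noise level are known. We fix $\delta\in(0,1)$ and set $L=\log(5N/\delta)$.

The vectors supported on $S$ and annihilated by $\Phi$ form a subspace $V$ of dimension $d$. The *holistic oracle* is
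$$\gamma^{o}=\operatorname*{argmin}_{x\in V}\|y-Dx\|.$$

We use a restricted eigenvalue condition in its robust null space form.

**(RE)** The columns of $D$ have norm at most one, and for a known $\kappa\in(0,1]$,
$$\|h\|\le\frac{\|Dh\|}{\kappa}+\frac{\|h_{S^c}\|_1}{c_0\sqrt s}\qquad\text{for all }h\in\mathbb R^m .$$

Here $c_0\ge4$ is a sufficiently large absolute constant; in Section 4, $c_0=4$ suffices. This involves a wider cone than the usual Lasso condition, and it likewise follows from a restricted isometry property of order $Cs$ [5, Chapter 6]. We abbreviate $\bar\sigma=\sigma/\kappa^2$.

If $\Pi$ is the orthogonal projector onto $DV$, then $D(\gamma^o-\gamma)=\Pi e$. Under (RE), with probability at least $1-\delta$,
$$\|\gamma^o-\gamma\|\le\kappa^{-1}\sigma\left(\sqrt d+\sqrt{2\log(1/\delta)}\right).\tag{2.1}$$

### 2.2. The Guarantee for the Holistic Pursuit

In our normalization, with unit rows in $\Omega$ and with $\kappa^2$ in the role of the constant $\kappa_L$ of [1], Theorem 7.3 of [1] gives
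$$\|\hat\gamma-\gamma\|^2\le64\,\bar\sigma^2\max\{s-\ell,\ell\}\log m\tag{2.2}$$
with probability $(1-2/m)^\ell$. Since $\max\{s-j,j\}\ge s/2$ at every iteration $j$, its hypothesis forces the smallest non-zero in each mid-layer that contains a zero to satisfy
$$\gamma_i^{\min}\ge c\,\bar\sigma\sqrt{s\log m}.\tag{2.3}$$
For the same reason, (2.2) gains at most a factor of two over the bound for the ordinary Lasso.

## 3. The Graded Holistic Pursuit

### 3.1. The Algorithm

Let $T$ be the smallest power of two with $T\ge s$. The *scales* are $t=T,T/2,\dots,1$. At scale $t$ we use an operator $A_t$, obtained from $\binom{\Omega}{I}$ by multiplying its rows by positive weights.

> **Algorithm 1: Graded Holistic Pursuit**
>
> **Input:** $y$, $D$, the operators $A_t$, the number $|Z|$, and parameters $\lambda,\theta$.
>
> **Initialization:** let $\hat Z$ consist of all $m$ indices of the deepest layer.
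>
> **Iterations:** for $t=T,T/2,\dots,1$:
> 1. Choose $x_t\in\operatorname{argmin}_x\ \frac12\|y-Dx\|^2+\lambda\|(A_tx)_{\hat Z}\|_1$.
> 2. Replace $\hat Z$ by the indices of the $|Z|$ smallest magnitudes in $A_tx_t$.
>
> **Final step:** let $x_{1/2}$ minimize $\|y-Dx\|$ subject to $(A_1x)_{\hat Z}=0$.
>
> **Output:** $\hat Z$, and $\hat\gamma=x_t$ for the largest scale with $\|x_{t/2}-x_t\|>24\lambda\theta^2\sqrt t$. If there is no such scale, $\hat\gamma=x_{1/2}$.

Each iteration is a convex quadratic program followed by a sort. Suspected zeros are only penalized, so a wrong decision can be revised.

Alternating between a truncated $\ell_1$ penalty and a support update is an established idea. It underlies iterative support detection [14], multi-stage convex relaxation [15, 16] and the trimmed Lasso [2, 3], and revising the co-support was already suggested in [1]. The output rule is a form of Lepski's method [8]. The new elements are the scale-dependent weights below and their analysis.

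### 3.2. Theoretical Analysis

We isolate three inequalities, required for all $h\in\mathbb R^m$ and all index sets with $|U|\le2t$:
$$\|(A_th)_U\|_1\le\theta\sqrt t\,\|Dh\|+\tfrac12\|(A_th)_Z\|_1,\tag{A1}$$
$$\|h\|\le\theta\|Dh\|+t^{-1/2}\|(A_th)_Z\|_1,\tag{A2}$$
$$\langle y-D\gamma^o,Dh\rangle\le\lambda\theta\sqrt t\,\|Dh\|+\tfrac\lambda4\|(A_th)_Z\|_1.\tag{A3}$$
Call a scale $t$ *crowded* if more than $t/4$ non-zero entries of $A_t\gamma$ have magnitude below $36\lambda\theta^2$. Let $t_*$ be the largest crowded scale, with $t_*=0$ if there is none. Our first lemma holds for any dictionaries and is proved in Appendix A.

**Lemma 3.1.** *Let $\ell\le s$, $\theta\ge1$ and $\lambda\ge2\sigma\sqrt L$, and assume (A1) and (A2) at all scales. Outside an event of probability at most $\delta$, which depends on $\gamma$ only through $Z$, the following hold whenever (A3) holds at all scales.*

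1. *If $t>t_*$, the set produced at scale $t$ satisfies $|\hat Z\setminus Z|\le t/2$.*
2. *$\|\hat\gamma-\gamma^o\|\le96\lambda\theta^2\sqrt{t_*}$.*

Larger weights make fewer scales crowded, so we ask how large they can be. We answer this when the deepest dictionary is drawn as in the experiments of [1]. Write $\Omega=BD_k$, where $B$ stacks the matrices $D_{(i+1,k-1)}$, the last of which is the identity. We measure mid-layer entries in units for which $B$ has unit rows.

**(G)** $D_k$ has independent $\mathcal N(0,1/m)$ entries, independent of $e$. The other dictionaries and the sets $S,Z_0$ are fixed, with $\ell<s$. Every set of at most $5s$ rows of $B$ has a Gram matrix within $1/20$ of the identity in spectral norm.

The last requirement is automatic for two layers, where $B=I$. At any depth it holds if the rows of $B$ have coherence at most $1/(100s)$. Under (G), $d=s-\ell$ almost surely.

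Let $\mathcal E$ be the event that (RE) holds and $\|D_S\|\le1$. For example, let $k=2$ and let $D_1$ be a suitable multiple of a matrix with orthonormal rows. Then $D$ is Gaussian, and $\mathcal E$ holds with high probability and constant $\kappa$ once $n\ge Cs\log(2m/s)$.

**Lemma 3.2.** *Assume (G). For suitable absolute constants $K,C_1$, set*
$$q_t=d+\lceil KtL\rceil,\qquad A_t=\frac1{\sqrt{q_t}}\begin{bmatrix}\sqrt m\,\Omega\\ \sqrt{s+q_t}\,I\end{bmatrix},\qquad\theta=\frac{C_1}\kappa,\qquad\lambda=C_1\sigma\sqrt L.\tag{3.1}$$
*Then (A1)–(A3) hold at all scales with probability at least $\mathbb P(\mathcal E)-C\delta$.*

This is the central estimate, and its proof is in Appendix B. Restricted to $S$, a mid-layer row of $A_t$ has norm about $\sqrt{s/q_t}$, which may be very large. The constant $\theta$ stays bounded because the other zeros account for all but about $q_t$ directions of that row.

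**Definition 3.3.** Let $\tau_j=C_2\bar\sigma\sqrt{L(d+jL)}$, with $C_2$ a sufficiently large absolute constant. A non-zero entry is *$j$-weak* if its magnitude is below
$$\frac{\tau_j}{\sqrt m}\ \text{ in a mid-layer},\qquad\text{or below}\qquad\frac{\tau_j}{\sqrt{s+jL}}\ \text{ in the deepest layer}.$$
The *weakness* $w(\gamma)$ is the largest $j\in\{0,\dots,s\}$ for which at least $j$ entries are $j$-weak.

**Theorem 3.4.** *Assume (G) and run Algorithm 1 with the choices (3.1). With probability at least $\mathbb P(\mathcal E)-C\delta$, simultaneously for all $\gamma$ with zero set $Z$,*
$$\|\hat\gamma-\gamma\|^2\le C\bar\sigma^2\Big(s-\ell+w(\gamma)L+\log\frac1\delta\Big).$$
*On the same event, if $w(\gamma)=0$, then $\hat Z=Z$ and $\hat\gamma=\gamma^o$.*

*Proof.* Apply Lemma 3.2, and then Lemma 3.1 conditionally on $D_k$. Suppose that $t$ is crowded, and let $j=\lfloor t/4\rfloor+1$. Then $j\le\min\{s,t\}$ and $jL\le q_t\le C(d+jL)$. At least $j$ non-zero entries of $A_t\gamma$ are below $36C_1^3\bar\sigma\sqrt L$. Undoing the weights in (3.1) shows that they are $j$-weak. Hence $t_*\le4w(\gamma)$, and the claims follow from Lemma 3.1 and (2.1). ∎

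Since $w(\gamma)\le s$, the error is always $O(\bar\sigma^2sL)$, without any hypothesis like (2.3). When $w(\gamma)=0$, the factor $\max\{s-\ell,\ell\}\log m$ of (2.2) becomes $s-\ell$ at fixed confidence.

The magnitudes allowed are also below the reach of thresholding. Least squares on the true support $S$ leaves noise of order $\sigma\sqrt{s/m}$ in each mid-layer entry, and of order $\sigma$ in each deepest entry. When $L(d+L)\ll s$, Theorem 3.4 detects entries far smaller than both.

## 4. General Dictionaries Revisited

Without (G) the zeros need not carry information about one another. One can still improve on (2.2) and (2.3) by running Algorithm 1 on the deepest layer alone, and then bringing in the other layers.

**Theorem 4.1.** *Assume (RE), and let $\Omega$ have unit rows. Suppose that, for a given integer $0\le w\le s$, at most $w$ non-zeros of $\gamma$ are below $C\bar\sigma\sqrt L$ in magnitude, and that all non-zeros of $\Omega\gamma$ exceed $C\bar\sigma\sqrt{(1+w)L}$ in magnitude. With probability at least $1-C\delta$:*

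1. *With $O(\log 2s)$ convex programs one finds $Z_0$ exactly, and an estimate with squared error at most $C\bar\sigma^2(s+wL+\log(1/\delta))$.*
2. *With at most $m^{8w}$ further least-squares problems one finds $\hat\gamma$ satisfying*
$$\|\hat\gamma-\gamma\|^2\le C\bar\sigma^2\big(d+wL+\log(1/\delta)\big).$$
*If $w=0$, one also finds $S$, and $\hat\gamma=\gamma^o$.*

The choice $w=s$ is always allowed, and part 1 then gives (2.2) under (2.3), up to constants and with $L$ in place of $\log m$. A smaller $w$ improves both the hypothesis and the conclusion. The single-layer rate $s+wL$ is of the kind obtained by Zhang [15, 16]; the statements about the mid-layers and $d$ are what we add.

The term $wL$ cannot be removed.

**Proposition 4.2.** *Let $0\le\ell,w<s$, let $m=sb$ with an integer $b\ge16$, and let $\Gamma>0$. There is a two-layer model with $D=I$ and unit rows in $\Omega$, and a distribution of signals with a common set $Z_0$ and $d=s-\ell$, with the following properties. All mid-layer non-zeros, and all but $w$ deepest non-zeros, are at least $\Gamma$. With probability at least $1/3$, any given estimator satisfies*
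$$\|\hat\gamma-\gamma\|^2\ge\tfrac1{16}\,\sigma^2w\log(m/s).$$

Take $\ell=w=s-1$ and $m=s^2$. The conjectured bound $\sigma^2(s-\ell)\log m$ then fails by a factor of order $s$ for every estimator, even one that knows $\Phi$. It is therefore false under (RE) alone, while Theorem 4.1 attains it, without the logarithm, when no entry is weak. Both results are proved in Appendix C.

## 5. Optimality for Random Signals

We now sample signals as proposed in [1], with their norm fixed. Assume (G) with $k=2$, $p\ge2s$ and $1\le\ell\le s-2$. Choose $Z_0$ uniformly among the sets of size $\ell$, independently of $D_2$. Then choose $\gamma$ uniformly on the sphere of radius $\rho\sigma$ in $V$, where $\rho\ge\sqrt s$.

We assume that $\mathbb P(\mathcal E)\ge0.99$ for a fixed $\kappa$, on which constants may now depend. We take $\delta$ to be a small constant, so that $L\asymp\log N$.

**Theorem 5.1.** *In this model the following hold.*

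1. *Algorithm 1 recovers all supports with probability at least $0.9$ if*
$$\rho\ge Cp\sqrt{L(d+L)}.$$
*No method does so with probability above $0.3$ if*
$$\rho\le cp\sqrt{d\min\{d,\log2\ell\}}.$$
2. *With probability at least $0.9$, Algorithm 1 satisfies*
$$\|\hat\gamma-\gamma\|^2\le C\sigma^2\big(d+\min\{sL,\ L^3p^2/\rho^2\}\big).$$
*With probability at least $0.7$, any given estimator satisfies*
$$\|\hat\gamma-\gamma\|^2\ge c\,\sigma^2\big(d+\min\{s,\ p^2/\rho^2\}\big).$$

*Both lower bounds hold even when $S$ is known.*

The proof is in Appendix D. When $d\ge L$ and $\log\ell\asymp\log N$, exact recovery has threshold $\rho\asymp p\sqrt{d\log N}$, and Algorithm 1 attains it. By comparison, the smallest mid-layer non-zero is typically of order $\rho\sigma/(p\sqrt m)$, so (2.3) asks for $\rho\gtrsim p\sqrt{ms\log m}$. The gain is a factor $\sqrt{ms/d}$ when $\log m\asymp\log N$.

Part 2 shows that, for $d\gg L$, the error reaches the oracle order well before the supports become identifiable. This happens at $\rho\approx p/\sqrt d$, up to logarithms.

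## 6. Conclusions

The intermediate layers reduce the error once the supports are known, as shown in [1]. We have shown that they also reduce the signal strength needed to find the supports, and that an efficient pursuit obtains both gains.

Several questions remain. The error bounds in Theorem 5.1 differ by up to a factor $L^3$. The sharp detection threshold relies on a Gaussian deepest dictionary, although Lemma 3.1 would extend it to any dictionaries satisfying (A1)–(A3) with comparable weights. For general dictionaries, we reach the rate $d+wL$ in polynomial time only for bounded $w$.

## Appendix A. Graded Pursuit Analysis

*Proof of Lemma 3.1.* We first control the oracle. By (A2), $D$ is injective on $V$. Let $u\in\{0,\pm1\}^N$ have at most $2t$ non-zeros. By (A1), the functional $Dv\mapsto\langle u,A_tv\rangle$ on $DV$ has norm at most $\theta\sqrt t$. Thus $\langle u,A_t(\gamma^o-\gamma)\rangle$ is a centered Gaussian with standard deviation at most $\sigma\theta\sqrt t$.

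There are at most $(3N)^{2t}$ such vectors $u$, and $\sum_{t\ge1}(3N)^{2t}e^{-2tL}\le\delta$. So outside an event of probability at most $\delta$, for all scales and all $|U|\le2t$,
$$\|(A_t(\gamma^o-\gamma))_U\|_1\le2\sigma\theta t\sqrt L\le\lambda\theta^2t.\tag{A.1}$$

*The convex step.* Suppose that scale $t$ starts with $|\hat Z\triangle Z|\le2t$. This is true at $t=T$, where the difference has size $s+\ell$. Put $h=x_t-\gamma^o$, $X=\|Dh\|$ and $Y=\|(A_th)_Z\|_1$. Comparing the objective at $x_t$ and $\gamma^o$, and using $(A_t\gamma^o)_Z=0$, gives
$$\tfrac12X^2\le\langle y-D\gamma^o,Dh\rangle+\lambda\|(A_th)_{\hat Z\triangle Z}\|_1-\lambda Y.$$
By (A1) and (A3),
$$\tfrac12X^2+\tfrac\lambda4Y\le2\lambda\theta\sqrt t\,X .$$
Hence $X\le4\lambda\theta\sqrt t$ and $Y\le8\lambda\theta^2t$. Now (A2), (A1) and the oracle bound (A.1) yield
$$\|x_t-\gamma^o\|\le r_t:=12\lambda\theta^2\sqrt t,\qquad\|(A_t(x_t-\gamma))_U\|_1\le9\lambda\theta^2t\quad(|U|\le2t).\tag{A.2}$$

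*The selection step.* Suppose in addition that $t$ is not crowded. The new set satisfies $|\hat Z\setminus Z|=|Z\setminus\hat Z|$. Assume that this number exceeds $t/2$. Write $a=A_t\gamma$, $\hat a=A_tx_t$ and $j=\lfloor t/4\rfloor+1\le t$.

At least $j$ indices $i\in\hat Z\setminus Z$ have $|a_i|\ge36\lambda\theta^2$. Pair $j$ of them with distinct indices $i'\in Z\setminus\hat Z$. Since $|\hat a_i|\le|\hat a_{i'}|$ and $a_{i'}=0$,
$$36\lambda\theta^2\le|a_i-\hat a_i|+|a_{i'}-\hat a_{i'}|.$$
Summing over the pairs contradicts (A.2), because $36j>9t$. Therefore $|\hat Z\setminus Z|\le t/2$ and $|\hat Z\triangle Z|\le t$, as the next scale requires. By induction, claim 1 holds, and (A.2) holds at every scale $t\ge t_*$.

*The output.* If $t_*=0$, the last set is $Z$ and $x_{1/2}=\gamma^o$. Every difference $\|x_{t/2}-x_t\|$ is at most $2r_t$, so $\hat\gamma=\gamma^o$.

If $t_*\ge1$, the output rule selects no scale above $t_*$. All differences between $x_{t_*}$ and the selected iterate pass the test. Consequently
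$$\|\hat\gamma-\gamma^o\|\le r_{t_*}+2r_{t_*}\sum_{i\ge0}2^{-i/2}\le8r_{t_*}.\qquad∎$$

## Appendix B. The Gaussian Dictionary

We prove Lemma 3.2 using four standard facts.

- **(F1)** A centered Gaussian vector whose covariance has rank at most $j$ and norm at most $a^2$ has length at most $a(\sqrt j+\sqrt{2\nu})$, except with probability $e^{-\nu}$.
- **(F2)** The projection of a uniform unit vector in $\mathbb R^{n'}$ on a fixed subspace of dimension $j$ has length at most $C\sqrt{(j+\nu)/n'}$, except with probability $e^{-\nu}$.
- **(F3)** $\mathbb P(\chi^2_j\le j/2)\le e^{-j/16}$.
- **(F4)** If $H$ has $n'\ge j$ independent $\mathcal N(0,\Sigma)$ columns in $\mathbb R^j$, with $\Sigma$ invertible, and $\zeta\ne0$ is fixed, then $\zeta^\top\Sigma^{-1}\zeta/\|H^\dagger\zeta\|^2$ has law $\chi^2_{n'-j+1}$ [9, Theorem 3.2.12].

Fix a scale $t$ and write
$$G=\sqrt m\,D_k,\qquad q=q_t,\qquad\beta=\sqrt{(s+q)/q},\qquad\nu=5tL .$$
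The two blocks of $A_t$ are $BG/\sqrt q$ and $\beta I$. We take $K\ge80$, so that $q\ge16\nu$. In B.1 and B.2, the constants $C$ depend on neither $K$ nor $c_0$.

### B.1. Reconstruction from the Zeros

Fix $S'\supseteq S$ with $|S'|\le s+2t$, and $J\subseteq Z_0$ with $|J|=\max\{s-q,0\}$. Let $W$ be the complement of $S'$ in the deepest layer, and let $M=B^JG/\sqrt q$. Let $P$ be the orthogonal projector of $\mathbb R^{S'}$ onto $\ker M_{S'}$, and define
$$Rz=M_{S'}^\dagger\left(z_J-\beta^{-1}M_Wz_W\right),\qquad z\in\mathbb R^N.$$
If $J$ is empty, set $P=I$ and $R=0$. The map $R$ reads only coordinates in $Z$. Since $(A_th)_J=Mh$ and $(A_th)_W=\beta h_W$,
$$h_{S'}=Ph_{S'}+RA_th\qquad\text{for every }h.\tag{B.1}$$

**Lemma B.1.** *For fixed unit vectors $v\in\mathbb R^{S'}$ and $z\in\mathbb R^N$, except with probability $Ce^{-\nu}$,*
$$\|Rz\|\le C,\qquad\|Pv\|\le\frac C\beta,\qquad|\langle v,Rz\rangle|\le\frac C\beta\sqrt{\frac\nu q}.$$

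*Proof.* If $q\ge s$, then $J$ is empty and $\beta\le\sqrt2$, so the claims are immediate. Let $q<s$. Put $q'=|S'|-|J|\in[q,2q]$ and $\Sigma=B^J(B^J)^\top$. By (G), the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

The vector $\beta^{-1}M_Wz_W$ is Gaussian in fewer than $s$ dimensions, with covariance at most $2I/(s+q)$. By (F1), $\zeta=z_J-\beta^{-1}M_Wz_W$ has norm at most $C$. Moreover $\zeta$ is independent of $M_{S'}$. By (F4), conditionally on $\zeta$, the quantity $\|Rz\|^2$ is distributed as $q\,\zeta^\top\Sigma^{-1}\zeta/\chi^2_{q'+1}$. The first claim follows from (F3).

The law of $M_{S'}$ is invariant under right multiplication by orthogonal matrices. Hence its kernel is a uniform subspace of dimension $q'$, and $Rz$, when non-zero, has a uniform direction. Since $|S'|\ge(s+q)/2=\beta^2q/2$, the other two claims follow from (F2). ∎

### B.2. The Conditions (A1) and (A2)

Let $\|a\|_*$ be the Euclidean norm of the $2t$ largest magnitudes of $a\in\mathbb R^N$, or of all of them if $2t>N$. Taking a $1/2$-net on each coordinate sphere gives a set $\mathcal U$ of at most $(5N)^{2t}$ unit vectors, each with at most $2t$ non-zeros, such that
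$$\|a\|_*\le2\max_{u\in\mathcal U}\langle u,a\rangle .$$
If $\psi$ is supported on $Z$, separating its $2t$ largest entries from the rest gives
$$\langle\psi,a\rangle\le\|\psi\|_*\Big(\|a\|_*+\frac{\|a_Z\|_1}{\sqrt{2t}}\Big).\tag{B.2}$$

Fix $u\in\mathcal U$, with mid-layer part $u'$ and deepest part $u''$. Apply B.1 with $S'=S\cup\operatorname{supp}u''$ and with $J$ disjoint from $\operatorname{supp}u'$. Such a $J$ exists because $s-q\le\ell-2t$.

Decompose $B^\top u'=(B^J)^\top\alpha+b$ with $B^Jb=0$. At most $s+2t\le5s$ rows of $B$ are involved, so (G) gives
$$\|\alpha\|=\|\Sigma^{-1}B^JB^\top u'\|\le\tfrac1{19},\qquad\|b\|\le2 .$$
(If $J$ is empty, $\alpha=0$.) The Gaussian vector $g=G^\top b/\sqrt q$ has covariance at most $4I/q$. It is independent of $M$, because $B^Jb=0$. Set
$$v=g_{S'}+\beta u'',\qquad\psi=\alpha+\beta^{-1}g_W+R^\top v.$$
Here $\psi\in\mathbb R^N$ is supported on $Z$. By (B.1), for every $h$,
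$$\langle u,A_th\rangle=\langle\alpha,Mh\rangle+\langle g_W,h_W\rangle+\langle v,h_{S'}\rangle=\langle Pv,h_{S'}\rangle+\langle\psi,A_th\rangle.\tag{B.3}$$

By (F1), $\|v\|\le C\beta$ and $|\langle g_W,z_W\rangle|\le C\sqrt{\nu/q}$ for each $z\in\mathcal U$. Condition on $g$ and apply Lemma B.1 to $v/\|v\|$ and to each $z\in\mathcal U$. This gives
$$\|Pv\|\le C,\qquad\|\psi\|_*\le\tfrac1{19}+C\sqrt{\nu/q}\le\tfrac1{10},$$
once $K$ is large enough. We now fix such a $K$. The total failure probability, over all pairs $(u,z)$ and all scales, is at most
$$C\sum_{t\ge1}(5N)^{4t}e^{-5tL}\le C\delta .$$

Let $Y=\|(A_th)_Z\|_1$. Maximizing (B.3) over $u$ and using (B.2), we obtain
$$\|A_th\|_*\le C\|h\|+\tfrac15\Big(\|A_th\|_*+\frac Y{\sqrt{2t}}\Big).$$
After rearranging, the Cauchy–Schwarz inequality gives, for $|U|\le2t$,
$$\|(A_th)_U\|_1\le C_3\sqrt t\,\|h\|+\tfrac14Y$$
with an absolute constant $C_3$.

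Finally, $\|h_{S^c}\|_1\le Y$ and $t<2s$. Substituting (RE) proves (A1), provided that $c_0\ge4\sqrt2\,C_3$ and $\theta\ge C_3/\kappa$. The same two observations show that (RE) implies (A2).

### B.3. The Condition (A3)

We split the noise into a low-dimensional part and a part absorbed by the penalty, a device familiar from the analysis of the Lasso [4]. Let
$$f=D^\top(y-D\gamma^o)=D^\top(I-\Pi)e .$$
Apply B.1 with $S'=S$ and any fixed $J$ of the required size. By (B.1),
$$\langle f,h\rangle=\langle Pf_S,h_S\rangle+\langle\varphi,A_th\rangle,\qquad\varphi=R^\top f_S+\beta^{-1}f_{S^c},$$
where $\varphi$ is supported on $Z$.

By Lemma B.1, except with probability $C\delta$, we have $\|R\mathbf 1_i\|\le C$ for all $i$ and all scales. Condition on a dictionary for which this and $\mathcal E$ hold. Then $f_S$ has covariance at most $\sigma^2I$, and each $\varphi_i$ is a centered Gaussian with standard deviation at most $C\sigma$. There are at most $N^2$ pairs of a coordinate and a scale. Hence $\|\varphi\|_\infty\le C\sigma\sqrt L$ at all scales, except with probability $\delta$.

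Next, $f_S$ is orthogonal to $V$, and $V\subseteq\ker M_S$. So $Pf_S$ lies in a subspace of dimension $\min\{q,s\}-d\le\lceil KtL\rceil$. By (F1), $\|Pf_S\|\le C\sigma\sqrt{tL}$ at all scales, except with probability $\delta$. Together with (RE), these bounds give
$$\langle f,h\rangle\le C\sigma\sqrt L\left(\kappa^{-1}\sqrt t\,\|Dh\|+Y\right).$$
This implies (A3) for a large enough $C_1$, and completes the proof of Lemma 3.2. ∎

## Appendix C. General Dictionaries

*Proof of Theorem 4.1.* Run Algorithm 1 without the mid-layers, that is, with $A_t=I$ and zero set $S^c$. Take $\theta=\sqrt2/\kappa$ and $\lambda=4\sigma\sqrt{2L}$. The oracle for this run is the least-squares estimate $\gamma^S$ on $S$.

Since $\|h_U\|_1\le\sqrt{2t}\,\|h\|$ and $t<2s$, (RE) gives (A1) and (A2). The vector $D^\top(y-D\gamma^S)$ vanishes on $S$, and its other entries are at most $\sigma\sqrt{2L}$ in magnitude, except with probability $\delta$. This gives (A3). No scale $t\ge4w$ is crowded, so by Lemma 3.1 the output $\tilde\gamma$ satisfies
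$$\|\tilde\gamma-\gamma^S\|\le C\bar\sigma\sqrt{wL}.$$
The error bound in part 1 follows from (2.1), with $s$ in place of $d$.

Each entry of $\Omega(\gamma^S-\gamma)$ is a centered Gaussian with standard deviation at most $\sigma/\kappa$. Except with probability $\delta$, therefore,
$$\|\Omega(\tilde\gamma-\gamma)\|_\infty\le C\bar\sigma\sqrt{(1+w)L}.$$
With a large enough constant in the hypothesis, the $\ell$ smallest magnitudes of $\Omega\tilde\gamma$ identify $Z_0$. This proves part 1.

Let $\hat S$ be the complement of the set produced at the smallest scale $t\ge4w$. If there is no such scale, take any set of size $s$. By Lemma 3.1, or because $4w>s$, we have $|S\setminus\hat S|=|\hat S\setminus S|\le4w$.

Let $\hat\gamma$ minimize $\|y-Dx\|$ over all $x\in\ker\Phi$ supported on some $S'$ with $|S'|=s$ and $|S'\setminus\hat S|\le4w$. There are at most $m^{8w}$ such sets, and $\gamma$ is feasible. If $w=0$, the only set is $S$, and $\hat\gamma=\gamma^o$.

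In general, $h=\hat\gamma-\gamma$ lies in
$$V_I=\{x\in\ker\Phi:\operatorname{supp}x\subseteq S\cup I\}$$
for some $I\subseteq S^c$ with $|I|\le\min\{s,8w\}$. There are at most $e^{8wL}$ such subspaces, each of dimension at most $d+8w$. The inequality $\|Dh\|^2\le2\langle e,Dh\rangle$, (F1) and a union bound give
$$\|Dh\|^2\le C\sigma^2\big(d+wL+\log(1/\delta)\big),$$
except with probability $\delta$. Since $\|h_{S^c}\|_1\le\sqrt s\,\|h\|$, (RE) gives $\|h\|\le\frac4{3\kappa}\|Dh\|$. ∎

*Proof of Proposition 4.2.* Split the coordinates into consecutive blocks $I_1,\dots,I_s$ of size $b$. Put $a_i=2\Gamma$ for $i\le s-w$, and $a_i=a:=\sigma\sqrt{(\log b)/2}$ otherwise. The signal has one non-zero in block $i$, equal to $a_i$. It occupies the first position in each of the first $s-w$ blocks, and independent uniform positions in the others.

The rows of $D_2$ are the unit multiples of
$$\mathbf 1_{I_i}/a_i-\mathbf 1_{I_{i+1}}/a_{i+1}\quad(1\le i\le\ell),\qquad\qquad\mathbf 1_1+\mathbf 1_j\quad(1\le j\le m).$$
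The first family annihilates $\gamma$ and has rank $\ell$ on its support. The second gives entries of size at least $\Gamma$ and spans $\mathbb R^m$. Thus $D_1=D_2^\dagger$ gives $D=I$.

By Fano's inequality, the position in a random block is identified with probability at most
$$\frac{a^2/(2\sigma^2)+\log2}{\log b}\le\frac12 .$$
Decode each such block by the vector $a\mathbf 1_j$ nearest to $\hat\gamma$ on that block. The number of mistakes is at most $w$ and has mean at least $w/2$, so it is at least $w/4$ with probability at least $1/3$. Each mistake contributes at least $a^2/2$ to the squared error. ∎

## Appendix D. Random Signals

### D.1. The Upper Bounds

Given $Z_0$ and $\gamma$, each mid-layer entry outside $Z_0$ has law $\mathcal N(0,\rho^2\sigma^2/m)$. By rotation invariance, $\gamma_S$ is uniform on a sphere of $\mathbb R^S$, so each of its coordinates has density at most $C\sqrt s/(\rho\sigma)$. For real $j>0$, the expected number of $j$-weak entries is therefore at most $Cp\tau_j/(\rho\sigma)$.

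If $w(\gamma)\ge j_0>0$, then for some $j=2^ij_0$ with $i\ge0$, at least $j$ entries are $2j$-weak. Markov's inequality and summation over $i$ give
$$\mathbb P\big(w(\gamma)\ge j_0\big)\le C\,\frac p\rho\left(\frac{\sqrt{Ld}}{j_0}+\frac L{\sqrt{j_0}}\right).$$
For part 1 of Theorem 5.1, take $j_0=1$. For part 2, take $j_0$ to be a large constant times $(p/\rho)\sqrt{Ld}+(p/\rho)^2L^2$, so that $j_0L\le C(d+L^3p^2/\rho^2)$. Theorem 3.4 and the bound $w(\gamma)\le s$ give both upper bounds.

### D.2. The Lower Bound for Support Recovery

Set $\sigma=1$, discard the coordinates outside $S$, and let $G\in\mathbb R^{p\times s}$ be the corresponding columns of $\sqrt m\,D_2$. We give the estimator the observation $y'=\gamma+z$, with $z\sim\mathcal N(0,I_s)$. On $\mathcal E$ it can simulate $y$, by adding to $D_Sy'$ independent Gaussian noise with covariance $I-D_SD_S^\top$. Since $\mathbb P(\mathcal E)\ge0.99$, it suffices, here and in D.3, to prove failure with probability $3/4$ from the data $(G,y')$.

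For a candidate set $Z'$ of size $\ell$, let $P_{Z'}$ project onto $\ker G^{Z'}$. The likelihood of $Z'$ is proportional to the average of $\exp\langle x,y'\rangle$ over the sphere of radius $\rho$ in this kernel. This is a strictly increasing function of $\|P_{Z'}y'\|$, the same for all candidates. The optimal rule thus maximizes $\|P_{Z'}y'\|$. We show that exchanging one row of $Z_0$ increases it.

Let $b_i$, $i\in Z_0$, be the normalized columns of $(G^{Z_0})^\dagger$. They are orthogonal to $V$, and removing row $i$ enlarges the kernel to $V\oplus\mathbb Rb_i$. Put $\mu=\min\{d,\log2\ell\}$. We claim that, with probability at least $7/8$,
$$\max_i|\langle b_i,z\rangle|\ge c\sqrt\mu.\tag{D.1}$$

If $\mu$ is below a large absolute constant, a single index suffices. Otherwise, fix $\lceil e^{\mu/32}\rceil\le\ell$ indices. For two of them, $|\langle b_i,b_{i'}\rangle|$ is the absolute cosine between the projections of rows $i$ and $i'$ on the kernel of the other rows of $G^{Z_0}$. These projections are independent standard Gaussian vectors in dimension $d+2$. So the cosine exceeds $1/2$ with probability at most $2e^{-d/8}$.

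Except with probability $4e^{-\mu/16}$, all these correlations are therefore at most $1/2$. By Slepian's inequality, $\max_i\langle b_i,z\rangle$ then stochastically dominates $(\xi_0+\max_i\xi_i)/\sqrt2$, where the $\xi_i$ are independent standard Gaussians. This proves (D.1).

Fix the maximizing index $i$ in (D.1). For $j\notin Z_0$, let $n_j$ be the normalized projection of row $j$ on $V\oplus\mathbb Rb_i$. Given $G^{Z_0}$, $\gamma$ and $z$, these are independent uniform unit vectors in dimension $d+1$. Exchanging $i$ for $j$ changes the squared norm of the projection of $y'$ by
$$\langle b_i,z\rangle^2-\langle n_j,y'\rangle^2 .$$

A coordinate of $n_j$ exceeds $x$ in magnitude with probability at most $e^{-cx\sqrt d}$, for every $x>0$. There are at least $p/2$ indices $j$. Also $\|y'\|\le\rho+4\sqrt s\le5\rho$ with probability at least $15/16$. Hence, with probability at least $7/8$,
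$$\min_j|\langle n_j,y'\rangle|\le\frac{C\rho}{p\sqrt d}.$$
If $\rho\le cp\sqrt{d\mu}$ with $c$ small enough, this and (D.1) show that the optimal rule fails with probability at least $3/4$.

### D.3. The Lower Bound for the Error

Let $\epsilon\in(0,1)$ be a small constant, and put
$$t=\lfloor\min\{\ell,\epsilon^2p^2/\rho^2\}\rfloor,\qquad q=d+t,\qquad\eta=\epsilon\sqrt q .$$
Reveal a uniformly chosen subset $Y\subseteq Z_0$ of size $\ell-t$. Then $\gamma$ lies in the known space $F=\ker G^Y$ of dimension $q$, and we may replace $y'$ and $z$ by their projections on $F$. Let $\pi$ be the conditional law of $\gamma$ given $(G,Y)$.

We first bound the $\pi$-mass of the ball of radius $2\eta$ about $\gamma$. The computation is a local version of the overlap argument in [6, Lemma 2.3]. Let $(Z_0',\gamma')$ be a conditionally independent copy of $(Z_0,\gamma)$. The two sets share exactly $i$ indices outside $Y$ with probability at most $\binom ti(2t/p)^i$.

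Given these sets, $G^{Z_0}$ and $\gamma$, the rows in $Z_0'\setminus Z_0$ are independent standard Gaussians. So $\gamma'$ is uniform on the sphere of radius $\rho$ in $\ker G^{Z_0\cap Z_0'}$. This space has dimension $q-i$ and contains $\gamma$. On a unit sphere of dimension $j$, a cap of chordal radius $x$ has normalized measure at most $x^j$, because its convex hull lies in a ball of radius $x$. Thus
$$\mathbb P(\|\gamma'-\gamma\|\le2\eta)\le\sum_{i=0}^t\binom ti\Big(\frac{2t}p\Big)^i\Big(\frac{2\eta}\rho\Big)^{q-1-i}=\Big(\frac{2\eta}\rho\Big)^{q-1}\Big(1+\frac{t\rho}{\eta p}\Big)^t\le\Big(\frac{4\eta}\rho\Big)^{q-1}.$$
The last step uses $t\rho/(\eta p)\le\sqrt t\,\rho/(\epsilon p)\le1$ and $t\le q-1$.

Call a point *light* if the ball of radius $2\eta$ about it has $\pi$-mass at most $\omega=8(4\eta/\rho)^{q-1}$. By Markov's inequality, $\gamma$ is light with probability at least $7/8$. By the triangle inequality, the light points in any ball of radius $\eta$ have total mass at most $\omega$.

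With probability at least $15/16$, $y'$ lies in the shell $\{x\in F:|\|x\|-\rho|\le4\sqrt q\}$. Since $2\le q\le\rho^2$, this shell has volume at most $(C\rho/\sqrt q)^{q-1}$. The noise density is at most one. Integrating first over $\gamma$ and then over $y'$ in the shell, we find that every estimator satisfies
$$\mathbb P(\|\hat\gamma-\gamma\|\le\eta)\le\tfrac18+\tfrac1{16}+\omega\Big(\frac{C\rho}{\sqrt q}\Big)^{q-1}=\tfrac3{16}+8(4C\epsilon)^{q-1}\le\tfrac14,$$
once $\epsilon$ is small enough. Finally, $d\ge2$ and $s=d+\ell$ give $\eta^2\ge c\,(d+\min\{s,p^2/\rho^2\})$. This completes the proof of Theorem 5.1. ∎
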